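# An exact identification condition for the shocks of a fully nonlinear structural vector autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which shocks of a fully nonlinear structural vector autoregression are recovered by contrastive learning when an observed exogenous variable modulates their distributions. Virolainen (2026) recovers all $d$ shocks when they follow a particular exponential family whose $2d$ natural parameters vary in $2d$ linearly independent directions. We replace that family by arbitrary analytic densities with a fixed mode, and the rank assumption by a condition that is necessary and sufficient for each shock separately. Call a group of shocks deficient if its distribution varies in fewer directions than the group has members. A shock is recovered, up to a monotone transformation, if and only if it belongs to no minimal deficient group. No parameter values are excluded as nongeneric. For Virolainen's family, we characterize when the remaining transformation is a transformed-scale map. We also show that the full distribution of the data reduces it to a sign change for every recovered non-Gaussian shock. Finally, a shock with a non-polynomial log density is identified up to scale once its volatility takes $d+1$ values, even if all shocks share that volatility.

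## 1 Introduction

Structural vector autoregressive (SVAR) models trace macroeconomic fluctuations back to unobserved shocks, and their conclusions depend on those shocks being identified. In linear models, heteroskedasticity (Rigobon, 2003) or non-Gaussianity (Lanne, Meitz, and Saikkonen, 2017) can identify them without economic restrictions. Kolesár and Plagborg-Møller (2025) show that both strategies can break down when the shocks act nonlinearly.

Independent innovation analysis (IIA), due to Morioka, Hälvä, and Hyvärinen (2021), restores identification in invertible nonlinear models. It uses an observed variable that changes the shock distributions and leaves the structural mapping unchanged. General contrastive learning (GCL) then recovers the shocks up to order and componentwise transformations. Virolainen (2026, Theorem 1) narrows these transformations to a one-parameter family by fixing two sufficient statistics for each shock. Both results require the $kd$ natural parameters of a $k$-parameter exponential family, $k\ge2$, to vary in $kd$ independent directions.

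Similar requirements run through nonlinear independent component analysis. Khemakhem, Kingma, Monti, and Hyvärinen (2020) impose the same full-rank condition, and, like Hyvärinen and Morioka (2016), also treat $k=1$. The nonparametric theorem of Hyvärinen, Sasaki, and Turner (2019), rederived by Yi, Lu, Squires, and Ravikumar (2026), needs two independent directions per component. Kong et al. (2022) allow an unmodulated block but need two directions for every other component. Less variation suffices if the structural mapping is restricted, for instance to be triangular (Montagna and Locatello, 2026) or additively separable between current and lagged variables (Duffy and Mavroeidis, 2026). For unrestricted mappings, these conditions are only sufficient. The exponential-family condition fails as soon as two natural parameters move together, and the theorems based on it then say nothing about any shock.

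This paper gives a necessary and sufficient condition, shock by shock. It applies to analytic shock densities whose score at zero does not depend on the auxiliary variable. These include all symmetric analytic densities, and in particular those of Virolainen (2026). All shocks are recovered if and only if the distribution of every group of $n$ shocks varies in at least $n$ directions. Different shocks may share these directions. When the condition fails, the shocks that are lost are exactly the members of the minimal groups that violate it. We then determine the transformation that remains for each recovered shock. Theorem 1 of Virolainen (2026) follows as a special case.

The usual proof differentiates twice and inverts a variability matrix, which is not possible here. We instead study the points at which all scores change with the auxiliary variable in one given direction. They form a Cartesian product in both the true and the learned coordinates, and this forces the two systems of axes to agree. Two earlier ideas are related. Khemakhem et al. (2020, Theorem 3) use non-monotonicity of the sufficient statistic when $k=1$ and the variability matrix is invertible. Barin-Pacela, Ahuja, Lacoste-Julien, and Vincent (2024) recover quantized factors from axis-aligned grids of density discontinuities.

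Section 2 sets out the model and defines the condition. Section 3 states the identification results and gives examples, and Section 4 concludes. All proofs are in Appendix A.

## 2 The model

### 2.1 The nonlinear SVAR model

As in Morioka et al. (2021) and Virolainen (2026), the observed $d$-vector satisfies

$$
y_t=f(\boldsymbol y_{t-1},e_t),\qquad \boldsymbol y_{t-1}=(y_{t-1},\ldots,y_{t-p}),\tag{2.1}
$$

where $p\ge1$, the function $f$ is unknown, and $e_t=(e_{1t},\ldots,e_{dt})$ collects the structural shocks. The augmented map $\tilde f(e,\boldsymbol y)=(f(\boldsymbol y,e),\boldsymbol y)$ is taken to be invertible. We write its inverse as $(y,\boldsymbol y)\mapsto(g(y,\boldsymbol y),\boldsymbol y)$, so that $e_t=g(y_t,\boldsymbol y_{t-1})$, and abbreviate $\boldsymbol x=(y,\boldsymbol y)$.

### 2.2 Assumptions about the shocks

Let $u_t$ be an observed exogenous variable with support $\mathcal U_0$, and fix a baseline value $u^{(0)}\in\mathcal U_0$.

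**Assumption 1.** *(i) Given $u_t$, the shocks are independent of one another and of $\boldsymbol y_{t-1}$. (ii) For every $u\in\mathcal U_0$, shock $i$ has a positive $C^1$ conditional density $p_i(\cdot\mid u)$ on $\mathbb R$. (iii) The score $\partial_s\log p_i(s\mid u)$ at $s=0$ does not depend on $u$.*

**Assumption 2.** *For all $i$ and $u$, the function $\ell_i(s,u)=\log p_i(s\mid u)-\log p_i(s\mid u^{(0)})$ is real analytic in $s$.*

Assumption 1(iii) holds whenever every conditional density is symmetric about zero or has a mode there. The auxiliary variable may change dispersion, tail thickness, and skewness. No exponential family is assumed, and the densities need not be known.

The specification of Virolainen (2026) is the special case

$$
p_i(s\mid u)\propto\exp\{\lambda_{i1}(u)q_1(s)+\lambda_{i2}(u)q_2(s)\},\qquad q_1(s)=s^2,\quad q_2(s)=\sqrt{s^2+\varepsilon}-\sqrt\varepsilon,\tag{2.2}
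$$

with $\varepsilon>0$ known and $\lambda_{i1}(u)<0$.

### 2.3 The modulation rank

Let $W_i$ be the linear span of the functions $u\mapsto\partial_s\ell_i(s,u)$, $s\in\mathbb R$. The *modulation rank* of a group $A\subset\{1,\ldots,d\}$ is

$$
m(A)=\dim\sum_{i\in A}W_i .\tag{2.3}
$$

It counts the directions in which the distribution of the group varies. It may be infinite, and it does not depend on the baseline. Under (2.2), it is the number of linearly independent functions among $\lambda_{ij}(u)-\lambda_{ij}(u^{(0)})$, $i\in A$, $j=1,2$.

**Definition 1.** *A group $A$ is* deficient *if $m(A)<|A|$. It is* minimal deficient *if, in addition, no proper subset is deficient. A shock is* confounded *if it belongs to a minimal deficient group, and* distinguishable *otherwise. The sets of confounded and distinguishable shocks are denoted by $\mathcal C$ and $\mathcal D$.*

The definition is easy to check when $\mathcal U_0$ is finite. Form the matrix $[\partial_s\ell_i(e_i,u)]$, with a row for each $u$ and a column for each shock. By Lemma A.1, for almost every $e$, shock $i$ is distinguishable exactly when deleting column $i$ lowers the rank.

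## 3 Identification via independent innovation analysis

### 3.1 General contrastive learning framework

IIA-GCL trains a logistic classifier to tell $(\boldsymbol x_t,u_t)$ from $(\boldsymbol x_t,u_t^*)$, where $\boldsymbol x_t=(y_t,\boldsymbol y_{t-1})$ and $u_t^*$ is an independent copy of $u_t$. With $\Lambda(r)=(1+e^{-r})^{-1}$, the population objective is

$$
\mathcal L(r)=\mathbb E\log\Lambda(r(\boldsymbol x_t,u_t))+\mathbb E\log\{1-\Lambda(r(\boldsymbol x_t,u_t^*))\}.\tag{3.1}
$$

Its unrestricted maximizer is $r^\circ(\boldsymbol x,u)=\log p(\boldsymbol x\mid u)-\log p(\boldsymbol x)$. We maximize over functions of the form

$$
r(\boldsymbol x,u)=\sum_{j=1}^d\psi_j(h_j(\boldsymbol x),u)+\phi(\boldsymbol y,u)+\eta(\boldsymbol x),\tag{3.2}
$$

where $\boldsymbol h=(h_1,\ldots,h_d)$ gives the learned shocks. The *restricted class* has $\psi_j(s,u)=\lambda^*_{j1}(u)q_1(s)+\lambda^*_{j2}(u)q_2(s)$. It contains the regression functions of Virolainen (2026), whose normalizing constants can be absorbed in $\phi$.

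Let $\mathcal Y_0$ be the domain of the lag vector, and put $\mathcal X_0=\mathbb R^d\times\mathcal Y_0$. A maximizer is *regular* if:

- **(R1)** $r$ is continuous on $\mathcal X_0\times\mathcal U_0$;
- **(R2)** each $\psi_j(\cdot,u)$ is $C^1$ on $\mathbb R$, and $\boldsymbol h$ is $C^1$ on $\mathcal X_0$ with $\partial\boldsymbol h/\partial y$ nonsingular;
- **(R3)** either every $\psi_j(\cdot,u)$ is real analytic, or every $\boldsymbol h(\cdot,\boldsymbol y)$ is a bijection of $\mathbb R^d$.

Condition (R3) is automatic in the restricted class, where $\boldsymbol h$ therefore need not be assumed injective.

We also consider identification from the full distribution of the data. A *rival SVAR* consists of a map $f^*$ whose augmented map is a $C^1$ diffeomorphism, with demixing map $g^*$, and positive $C^1$ densities $p_j^*(\cdot\mid u)$ such that

$$
\prod_jp_j^*(g_j^*(\boldsymbol x)\mid u)\,\Big|\det\frac{\partial g^*}{\partial y}\Big|=\prod_ip_i(g_i(\boldsymbol x)\mid u)\,\Big|\det\frac{\partial g}{\partial y}\Big|\quad\text{on }\mathcal X_0\times\mathcal U_0 .\tag{3.3}
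$$

A rival need not satisfy Assumption 1(iii) or Assumption 2. Taking logarithms in (3.3) represents $r^\circ$ in the form (3.2), with $\boldsymbol h=g^*$ and $\psi_j=\log p_j^*$. Under the conditions below, every rival thus gives a regular maximizer.

### 3.2 The identification results

Theorem 1 determines which shocks are recovered, and Theorem 2 extends the criterion for the whole shock vector to non-analytic densities. Corollaries 1–3 determine the remaining transformations.

**Theorem 1.** *Assume the following.*

*(a) The data follow (2.1), and $\tilde f$ is a $C^1$ diffeomorphism of $\mathbb R^{d(p+1)}$.*

*(b) Assumptions 1 and 2 hold.*

*(c) The set $\mathcal Y_0$ is open and connected. For each $u\in\mathcal U_0$, the lag vector has a conditional density $p(\boldsymbol y\mid u)$ that is finite and positive on $\mathcal Y_0$ and zero elsewhere. The function $r^\circ$ is finite and continuous on $\mathcal X_0\times\mathcal U_0$.*

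*Then:*

*(i) For every regular maximizer, there are an injection $\pi:\mathcal D\to\{1,\ldots,d\}$ and $C^1$ functions $S_i$ with nowhere vanishing derivatives such that*

$$
h_{\pi(i)}(\boldsymbol x)=S_i(g_i(\boldsymbol x)),\qquad \boldsymbol x\in\mathcal X_0,\quad i\in\mathcal D.\tag{3.4}
$$

*Moreover, for some functions $\kappa_i$ and all $s\in\mathbb R$ and $u\in\mathcal U_0$,*

$$
\psi_{\pi(i)}(S_i(s),u)-\psi_{\pi(i)}(S_i(s),u^{(0)})=\ell_i(s,u)+\kappa_i(u).\tag{3.5}
$$

*(ii) For every $i\in\mathcal C$, there is a regular maximizer in which no $h_j$ is a function of $g_i$ alone. Its feature extractor $\boldsymbol h$ is bijective in $y$ and has as many continuous derivatives as $g$.*

*(iii) Suppose that $m(\mathcal C)\le|\mathcal C|-2$, or that for some $u',u''\in\mathcal U_0$ every ratio $p_l(s\mid u')/p_l(s\mid u'')$, $l\in\mathcal C$, has a strict local minimum at $s=0$. Then for every $i\in\mathcal C$ there is a rival SVAR, with the same shock densities as the true one, in which no $g_j^*$ is a function of $g_i$ alone.*

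*In particular, every regular maximizer recovers all the shocks, up to order and monotone transformations, if and only if*

$$
m(A)\ge|A|\quad\text{for every }A\subset\{1,\ldots,d\}.\tag{3.6}
$$

The proof is given in Appendix A.2. For comparison, the variability condition of Virolainen (2026) says that $m(A)=2|A|$ for every $A$. Those of Morioka et al. (2021) and Hyvärinen et al. (2019) imply $m(A)\ge2|A|$.

The latter two papers do not impose Assumption 1(iii), so their results also cover shifts in location, which ours do not. Theorem 1 is false without that assumption. Gaussian shocks with unit variances and freely shifting means satisfy (3.6), and yet they can be rotated (Khemakhem et al., 2020, Proposition 1).

Part (iii) gives conditions under which no method can recover a confounded shock. Its second condition asks only for one state in which all confounded shocks are less peaked at zero than in another. Some such condition is needed. If $\mathcal C=\{i\}$, the remaining shock of a rival is monotone in $e_{it}$ and conditionally independent of the other shocks and the lags, so it is a quantile transform of $e_{it}$.

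Analyticity can be relaxed when all shocks are of interest. Call a function on $\mathbb R$ *tame* if its restriction to every compact interval is definable in the structure $\mathbb R_{\mathrm{an,exp}}$ (see Appendix A.1). Analytic functions and the powers $|s|^\nu$, $\nu>0$, are tame, as are functions pieced together from finitely many of them. This covers two-piece normal and two-piece $t$ densities joined at zero, and generalized error densities with exponent above one.

**Theorem 2.** *Assume Conditions (a) and (c) of Theorem 1 and Assumption 1. Let $u^{(1)},\ldots,u^{(K)}\in\mathcal U_0$ be such that all $\ell_i(\cdot,u^{(k)})$ are tame. Suppose that the $K\times d$ matrix $[\partial_s\ell_i(e_i,u^{(k)})]$ has rank $d$ for a dense set of $e\in\mathbb R^d$. Then every maximizer satisfying (R1) and (R2) has the form (3.4) for all $i=1,\ldots,d$. If $\mathcal U_0=\{u^{(0)},\ldots,u^{(K)}\}$, the rank condition is also necessary for this conclusion.*

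The proof is given in Appendix A.3. We now return to the family (2.2). Put

$$
b_i(u)=\lambda_{i1}(u)-\lambda_{i1}(u^{(0)}),\qquad a_i(u)=2\sqrt\varepsilon\,b_i(u)+\lambda_{i2}(u)-\lambda_{i2}(u^{(0)}).
$$

Up to constant factors, $b_i$ is the change in the curvature of the log density in the tails, and $a_i$ is the change in its curvature at zero. For $c>0$, the transformed-scale map $T_c$ of Virolainen (2026) is the odd increasing function defined by $q_2(T_c(s))=c\,q_2(s)$.

**Corollary 1.** *Assume the conditions of Theorem 1 and (2.2). For each shock $i$, the following are equivalent.*

*(i) Every regular maximizer in the restricted class has a component equal to $\iota\,T_c(g_i)$ for some $\iota\in\{-1,1\}$ and $c>0$.*

*(ii) Shock $i$ is distinguishable, and there is no constant $\beta\ge0$ with $b_i=\beta a_i$ on $\mathcal U_0$.*

The proof is given in Appendix A.4. The variability condition of Virolainen (2026) makes $a_1,b_1,\ldots,a_d,b_d$ linearly independent. Then (ii) holds for every $i$, and Theorem 1 of that paper follows.

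Virolainen (2026, Corollary 2) removes $T_c$ for almost every parameter value by imposing logistic natural parameters and a support that contains an interval. Neither is needed if one uses the full distribution of the data in place of the contrastive objective.

**Corollary 2.** *Assume the conditions of Theorem 1, and let the shocks of both the true SVAR and a rival follow (2.2), with arbitrary natural-parameter functions. For every $i\in\mathcal D$, we have $g^*_{\pi(i)}=\alpha_ig_i$ for a constant $\alpha_i\ne0$. If $\lambda_{i2}(u)\ne0$ for some $u$, then $\alpha_i=\pm1$.*

The proof is given in Appendix A.5. The excluded case $\lambda_{i2}\equiv0$ is that of a Gaussian shock, whose scale is a matter of normalization. Our last result needs no parametric family.

**Corollary 3.** *Assume the conditions of Theorem 1. Suppose that $p_i(s\mid u)=\varphi(s/\sigma(u))/\sigma(u)$ for one shock $i$, where $\varphi$ is an unknown positive analytic density and $\sigma(u)>0$.*

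*(i) If $\log\varphi$ is not a polynomial and $\sigma$ takes at least $d+1$ values on $\mathcal U_0$, then $i\in\mathcal D$.*

*(ii) If $i\in\mathcal D$, then every rival whose shock distributions depend on $u$ only through scale factors has $g^*_{\pi(i)}=\alpha g_i$ for a constant $\alpha\ne0$.*

The proof is given in Appendix A.6. This is identification by heteroskedasticity in a fully nonlinear model. It does not conflict with the negative result of Kolesár and Plagborg-Møller (2025), whose structural function need not be invertible.

### 3.3 Examples

The variability condition of Virolainen (2026) fails or does not apply in each of the following cases.

*Identically distributed shocks.* Let all shocks follow (2.2) with the same natural parameters, and let $a_1$ and $b_1$ be linearly independent. Then $m(A)=2$ for every nonempty $A$. If $d=2$, both shocks are recovered up to $\pm T_c$. If $d\ge3$, every triple is minimal deficient and no shock is recovered.

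*One shock in a large system.* Let $u_t$ take three values, let $d\ge3$, and assume (2.2). Suppose that $W_2=\cdots=W_d$ is a line and that $a_1$ and $b_1$ are linearly independent. The minimal deficient groups are the pairs in $\{2,\ldots,d\}$. Shock 1 is therefore recovered up to $\pm T_c$, although all the other shocks are modulated and none of them is recovered.

*Gaussian shocks.* If $e_{it}\mid u_t\sim N(0,\sigma_i^2(u_t))$, shock $i$ is distinguishable exactly when $\sigma_i^{-2}$ is not a linear combination of a constant and the other precisions $\sigma_l^{-2}$.

*Common volatility.* If the shocks are Student $t$ variables multiplied by one common volatility that takes at least $d+1$ values, Corollary 3 identifies all of them up to order and scale.

## 4 Conclusion

For analytic shock densities with a fixed score at zero, contrastive learning recovers a shock of a fully nonlinear SVAR exactly when the shock belongs to no minimal deficient group. The criterion holds at every parameter value and for any number of regimes. It gives the exact range of validity of the transformed-scale conclusion of Virolainen (2026), and it leads to identification up to sign or scale without a parametric model for the modulation.

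All results concern the population. The characterization is complete for contrastive learning. For identification from the full distribution, we have not settled the status of the confounded shocks when $m(\mathcal C)=|\mathcal C|-1\ge1$ and no pair of states as in Theorem 1(iii) exists.

## Appendix A Proofs

Throughout, $J$ denotes a Jacobian matrix, a prime on a function denotes its derivative, and $\mathbf 1_i$ is the $i$th unit vector.

### A.1 Auxiliary results

We use three published facts.

**(F1)** (Rado, 1942.) Let $E_1,\ldots,E_n\subset\mathbb R^K$. One can choose linearly independent vectors, one from each $E_i$, if and only if $\dim\operatorname{span}\bigcup_{i\in A}E_i\ge|A|$ for every $A\subset\{1,\ldots,n\}$.

**(F2)** (van den Dries and Miller, 1994, 1996.) A set is definable in $\mathbb R_{\mathrm{an,exp}}$ if it is described by a first-order formula in polynomials, the exponential function, and analytic functions restricted to compact cubes. A function is definable if its graph is, and derivatives of definable functions are definable. If $E\subset\mathbb R^k\times\mathbb R^n$ is definable, the number of connected components of $\{x:(\zeta,x)\in E\}$ is bounded uniformly in $\zeta$.

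**(F3)** (Rockafellar and Wets, 1998, Chapter 4.) Every sequence of closed sets $E_k\subset\mathbb R$ containing zero has a subsequence that converges to a closed set $E$ in the following sense. Each point of $E$ is the limit of a sequence $t_k\in E_k$, and each cluster point of a sequence $t_k\in E_k$ lies in $E$.

For a finite set $\mathcal U\subset\mathcal U_0$, define

$$
\gamma_i(s)=\big(\ell_i(s,u)-\ell_i(0,u)\big)_{u\in\mathcal U},\qquad F(e)=\sum_{i=1}^d\gamma_i(e_i),\qquad V=\operatorname{span}\{\gamma_l'(s):l\in\mathcal C,\ s\in\mathbb R\}.\tag{A.1}
$$

Assumption 1(iii) gives $\gamma_i'(0)=0$.

**Lemma A.1.** *Under Assumptions 1 and 2, there is a finite set $\mathcal U_1\subset\mathcal U_0$ such that the following hold for every finite $\mathcal U\supset\mathcal U_1$ and all $e$ in an open dense set $\Omega$ of full measure.*

*(i) For each $i\in\mathcal C$, the vectors $\gamma_l'(e_l)$, $l\in\mathcal C\setminus\{i\}$, span $V$.*

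*(ii) The vectors $\gamma_i'(e_i)$, $i\in\mathcal D$, are linearly independent modulo $V$.*

*(iii) If $\mathcal C\neq\emptyset$, then $\dim V=m(\mathcal C)<|\mathcal C|$.*

*Proof.* Choose $\mathcal U_1$ so that, for each $A$, the restrictions to $\mathcal U_1$ of the functions in $\sum_{i\in A}W_i$ span a space of dimension at least $\min\{m(A),d\}$. Restriction to $\mathcal U$ then leaves the deficient groups unchanged. Let $\Omega$ be the set on which every minor of $JF$ that is not identically zero is nonzero. By analyticity, it is open, dense, and of full measure.

Fix $e\in\Omega$. By (F1), the columns of $JF(e)$ indexed by $A$ are independent exactly when $A$ contains no deficient group. The minimal dependent sets of columns are therefore the minimal deficient groups. The columns of such a group $A$ have rank $|A|-1\ge m(A)$, so they span all the vectors $\gamma_l'(s)$ with $l\in A$ and $s\in\mathbb R$. Each of these columns is also a combination of the others. This proves (i).

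A column indexed by $\mathcal D$ lies in no minimal dependent set, so it is not a combination of the other columns. This proves (ii). Finally, (i) gives $\min\{m(\mathcal C),d\}\le\dim V<|\mathcal C|\le d$. Since $\dim V\le m(\mathcal C)$, (iii) follows. ∎

The next lemma is a form of the classical fact that a map close to the identity in $C^1$ has no short nontrivial cycles. Put $\omega_M=(3/2)^{1/M}-1$.

**Lemma A.2.** *Let $w:U\to\mathbb R^n$ be $C^1$ on a ball $U\subset\mathbb R^n$, with $\|Jw-I\|\le\omega_M$. Let $x_0,\ldots,x_M\in U$ satisfy $x_{k+1}=w(x_k)$. If two of these points coincide, then $w(x_0)=x_0$.*

*Proof.* Put $\Delta_k=x_{k+1}-x_k$. The mean value inequality for $w-\mathrm{id}$ gives $|\Delta_{k+1}-\Delta_k|\le\omega_M|\Delta_k|$. Hence $|\Delta_k-\Delta_0|\le((1+\omega_M)^k-1)|\Delta_0|\le|\Delta_0|/2$. If $\Delta_0\ne0$, then $\langle x_k,\Delta_0\rangle$ is strictly increasing in $k$, and the points are distinct. ∎

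The following proposition is the main step in both theorems.

**Proposition A.1.** *Let $\gamma_1,\ldots,\gamma_n:\mathbb R\to\mathbb R^K$ be tame $C^1$ curves with $\gamma_i'(0)=0$. Suppose that the Jacobian of $F(x)=\sum_i\gamma_i(x_i)$ has rank $n$ on a dense set. Let $\delta_1,\ldots,\delta_n:\mathbb R\to\mathbb R^K$ be $C^1$, and put $F^*(x)=\sum_j\delta_j(x_j)$. Let $v:\mathbb R^n\to\mathbb R^n$ be $C^1$ with everywhere nonsingular Jacobian, and suppose that $F-F^*\circ v$ is constant. Then there are a permutation $\pi$ and $C^1$ functions $S_i$ with nowhere vanishing derivatives such that $v_{\pi(i)}(x)=S_i(x_i)$ for all $x$ and $i$.*

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. After translations we may assume $v(0)=0$ and $\gamma_i(0)=\delta_j(0)=0$, so that $F=F^*\circ v$. We write $v^{-1}$ for the local inverse of $v$ at the origin.

Step 1 finds product sets that $v$ must respect. Steps 2 and 3 use them to show that $v$ maps axes to axes, first infinitesimally and then locally. Step 4 rules out local symmetries of $F$, and Step 5 extends the conclusion to $\mathbb R^n$.

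**Step 1. Product sets.** For $s\in\mathbb R$, define the closed sets

$$
R_l(s)=\{t:\gamma_l'(t)\in\mathbb R\gamma_1'(s)\},\qquad R_j^*(s)=\{t:\delta_j'(t)\in\mathbb R\gamma_1'(s)\}.
$$

Since $JF(x)=JF^*(v(x))\,Jv(x)$, the matrices $JF(x)$ and $JF^*(v(x))$ have the same column space. Hence

$$
x\in\prod_lR_l(s)\iff v(x)\in\prod_jR_j^*(s).\tag{A.2}
$$

Every $R_l(s)$ contains zero, and so, by (A.2), does every $R_j^*(s)$. Also $s\in R_1(s)$.

Call $s$ *good* if none of $R_2(s),\ldots,R_n(s)$ contains an open interval. Fix $l\ge2$ and an open interval $E$ with rational endpoints. The set of $s$ for which $\gamma_1'(s)$ and $\gamma_l'(t)$ are independent for some $t\in E$ is open, and it is dense by the rank assumption. By Baire's theorem, the good values are dense. For good $s$ and $l\ge2$, the components of $R_l(s)$ are points. Thus (F2) gives an integer $M$ such that

$$
\#\big(R_l(s)\cap[-1,1]\big)\le M\qquad\text{for all good }s\text{ and all }l\ge2.\tag{A.3}
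$$

**Step 2. The Jacobian at the origin.** Let $B=Jv(0)$, and take good values $s_k\downarrow0$. By (F3), along a subsequence the sets $s_k^{-1}R_l(s_k)$ and $s_k^{-1}R_j^*(s_k)$ converge to closed sets $E_l$ and $E_j^*$ for all $l$ and $j$. The maps $v(s_kx)/s_k$ and $v^{-1}(s_kx)/s_k$ converge to $Bx$ and $B^{-1}x$, uniformly on bounded sets. Therefore (A.2) gives

$$
B\Big(\prod_lE_l\Big)=\prod_jE_j^*.
$$

Here $E_1\supset\{0,1\}$, and $E_2,\ldots,E_n$ are finite by (A.3).

The linear function $\xi(x)=x_2+\cdots+x_n$ attains its maximum over $\prod_lE_l$ exactly on $P=E_1\times\{\max E_2\}\times\cdots\times\{\max E_n\}$. So $BP$ is the set of maximizers of the linear function $\xi\circ B^{-1}$ over a product set, and is itself a product set. It has at least two points and lies on a line with direction $B\mathbf 1_1$. If two of its factors had more than one point, it would contain the corners of a rectangle. Hence $B\mathbf 1_1$ is parallel to a coordinate axis.

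The same argument applies to every column of $B$. After permuting and rescaling the components of $v$, and changing the $\delta_j$ accordingly, we may assume $Jv(0)=I$.

**Step 3. Axes are mapped to axes.** Write $x=(s,z)\in\mathbb R\times\mathbb R^{n-1}$ and $v=(v_1,\hat v)$. We claim that, for every $s_0\in\mathbb R$,

$$
\hat v(s_0,0)=0\ \text{ and }\ J_z\hat v(s_0,0)=I\quad\Longrightarrow\quad\hat v(s,0)=0\ \text{ for all }s\text{ near }s_0.\tag{A.4}
$$

For small $\zeta\in\mathbb R^{n-1}$, let $\Gamma(\zeta)$ consist of the last $n-1$ coordinates of $v^{-1}(0,\zeta)$. Then $\Gamma(0)=0$ and $J\Gamma(0)=I$. Define

$$
H_s(z)=\Gamma(\hat v(s,z)).
$$

This map is $C^1$ in $(s,z)$ near $(s_0,0)$, with $H_{s_0}(0)=0$ and $JH_{s_0}(0)=I$.

Where it is defined, $H_s$ maps $\hat R(s)=\prod_{l\ge2}R_l(s)$ into itself. To see this, let $z\in\hat R(s)$. Since $s\in R_1(s)$, (A.2) gives $\hat v(s,z)\in\prod_{j\ge2}R_j^*(s)$. Since $0\in R_1^*(s)$, the point $(0,\hat v(s,z))$ lies in $\prod_jR_j^*(s)$. A second use of (A.2) gives $H_s(z)\in\hat R(s)$.

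Put $M_1=M^{n-1}$. Choose a ball $U\subset[-1,1]^{n-1}$ centered at zero on which $\|JH_s-I\|\le\omega_{M_1}$ for all $s$ near $s_0$. For $s$ close enough to $s_0$, the $M_1+1$ points $0,H_s(0),\ldots,H_s^{M_1}(0)$ lie in $U\cap\hat R(s)$. If $s$ is good, this set has at most $M_1$ points by (A.3), so Lemma A.2 gives $H_s(0)=0$. As $\Gamma$ is injective near zero, $\hat v(s,0)=0$. The good values are dense, so (A.4) follows. The same claim holds for each of the other axes.

**Step 4. Local symmetries.** Let $w$ be $C^1$ near a point $x^\circ$, with $F\circ w=F$, $w(x^\circ)=x^\circ$, and $Jw(x^\circ)=I$. We show that $w$ is the identity near $x^\circ$.

Fix a closed cube centered at $x^\circ$. By (F2), every level set of $F$ in this cube has at most $M_2$ components, for some $M_2$. Choose a ball $U$ in the cube, centered at $x^\circ$, on which $\|Jw-I\|\le\omega_{M_2}$. For $x$ near $x^\circ$, the points $x,w(x),\ldots,w^{M_2}(x)$ lie in $U$ and in one level set of $F$.

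Suppose that $JF(x)$ has rank $n$. By the chain rule, $JF$ has rank $n$ at all of these points, so each is isolated in the level set. Two of them must then coincide, and Lemma A.2 gives $w(x)=x$. Such $x$ are dense, which proves the claim.

**Step 5. Extension to the whole space.** Let $I_i$ be the largest open interval containing zero on which $v_j(s\mathbf 1_i)=0$ for all $j\ne i$. It exists by (A.4) with $s_0=0$. For $s\in I_i$, put $S_i(s)=v_i(s\mathbf 1_i)$. Then $S_i'\ne0$, because $Jv$ is nonsingular. Evaluating $F=F^*\circ v$ on the axis gives $\delta_i\circ S_i=\gamma_i$. Thus $S(x)=(S_1(x_1),\ldots,S_n(x_n))$ is a diffeomorphism of $Q=\prod_iI_i$ onto an open set, and $F^*\circ S=F$ on $Q$.

The set $\{x\in Q:v(x)=S(x),\ Jv(x)=JS(x)\}$ contains zero and is closed in $Q$. It is also open, because Step 4 applies to $w=S^{-1}\circ v$ at each of its points. Hence $v=S$ on $Q$.

In particular, $\hat v(s,0)=0$ and $J_z\hat v(s,0)=I$ for all $s\in I_1$. If $I_1$ had a finite endpoint, both equalities would hold there by continuity, and (A.4) would contradict the maximality of $I_1$. So $I_1=\mathbb R$, and likewise every $I_i=\mathbb R$. ∎

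### A.2 Proof of Theorem 1

The proof has seven steps. Step 1 turns optimality into a functional identity, following Morioka et al. (2021) and Virolainen (2026). Step 2 projects out the confounded shocks and applies Proposition A.1 at each lag. Steps 3 and 4 complete part (i). Steps 5–7 construct the alternatives in parts (ii) and (iii). Transformations that preserve the latent distribution are a familiar source of non-identification (Hyvärinen and Pajunen, 1999), and Buchholz, Besserve, and Schölkopf (2022) generate them by divergence-free flows.

Fix a finite $\mathcal U\supset\mathcal U_1$, and use the notation of (A.1) and Lemma A.1.

**Step 1. The identity in shock coordinates.** By Assumption 1 and a change of variables,

$$
r^\circ(\boldsymbol x,u)=\sum_i\ell_i(g_i(\boldsymbol x),u)+\log p(\boldsymbol y\mid u)+\eta^\circ(\boldsymbol x),\tag{A.5}
$$

where $\eta^\circ=\sum_i\log p_i(g_i\mid u^{(0)})+\log|\det\partial g/\partial y|-\log p(\boldsymbol x)$. So $r^\circ$ has the form (3.2).

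With respect to Lebesgue measure times the law of $u_t$, the integrand of (3.1) is $p(\boldsymbol x\mid u)\log\Lambda(r)+p(\boldsymbol x)\log(1-\Lambda(r))$. It has its unique maximum at $r=r^\circ$, so every maximizer equals $r^\circ$ almost everywhere. This measure has full support on $\mathcal X_0\times\mathcal U_0$. By (R1) and Condition (c), equality therefore holds everywhere.

Put $v(e,\boldsymbol y)=\boldsymbol h(f(\boldsymbol y,e),\boldsymbol y)$ and $\delta_j(s)=(\psi_j(s,u)-\psi_j(s,u^{(0)}))_{u\in\mathcal U}$. The map $v$ is $C^1$, and $J_ev$ is nonsingular. Subtracting the equality $r=r^\circ$ at $u^{(0)}$ from the equality at each $u\in\mathcal U$ gives

$$
\sum_i\gamma_i(e_i)=\sum_j\delta_j(v_j(e,\boldsymbol y))+c(\boldsymbol y)\tag{A.6}
$$

for some function $c$.

**Step 2. Projecting out the confounded shocks.** We may assume $\mathcal D\ne\emptyset$. Let a bar denote orthogonal projection on $V^\perp$. For $l\in\mathcal C$, we have $\bar\gamma_l=0$. For $i\in\mathcal D$, the analytic function $\bar\gamma_i'$ is not identically zero, by Lemma A.1(ii). Its zeros are therefore isolated, and they include $0$. Define

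$$
Z=\{e:\bar\gamma_i'(e_i)=0\text{ for all }i\in\mathcal D\},\qquad Z_j^*=\{s:\bar\delta_j'(s)=0\},\qquad\mathcal C^*=\{j:Z_j^*=\mathbb R\}.
$$

The components of $Z$ are affine spaces of dimension $|\mathcal C|$, and $0\in Z$. Fix $\boldsymbol y$ and suppress it. Differentiating the projection of (A.6) shows that $e\in Z$ exactly when $v(e)\in\prod_jZ_j^*$.

We claim that $|\mathcal C^*|=|\mathcal C|$. Under the first alternative in (R3), each $Z_j^*$ is either $\mathbb R$ or discrete. Then $\prod_jZ_j^*$ is a manifold of dimension $|\mathcal C^*|$, and the claim follows because $v$ is a local diffeomorphism at zero. Under the second alternative, $v$ is a diffeomorphism of $\mathbb R^d$. The component of $\prod_jZ_j^*$ through $v(0)$ is then a product of closed intervals that is homeomorphic to $\mathbb R^{|\mathcal C|}$. Exactly $|\mathcal C|$ of these intervals must be $\mathbb R$, and the others must be points. The claim follows again.

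The projection of (A.6) now reads

$$
\sum_{i\in\mathcal D}\bar\gamma_i(e_i)=\sum_{j\notin\mathcal C^*}\bar\delta_j(v_j(e))+\text{constant},\tag{A.7}
$$

with $|\mathcal D|$ terms in each sum. On $\Omega$, the Jacobian of the left side has rank $|\mathcal D|$, so the vectors $\bar\delta_j'(v_j(e))$, $j\notin\mathcal C^*$, are independent. Differentiating (A.7) in $e_l$, $l\in\mathcal C$, gives $\partial v_j/\partial e_l=0$ for $j\notin\mathcal C^*$. This holds on $\Omega$, and hence everywhere.

Thus $(v_j)_{j\notin\mathcal C^*}$ depends only on $(e_i)_{i\in\mathcal D}$. Its Jacobian is nonsingular, because $J_ev$ is nonsingular and block triangular. Proposition A.1 applies to (A.7). For each $\boldsymbol y$, it gives a bijection $\pi_{\boldsymbol y}$ from $\mathcal D$ to the complement of $\mathcal C^*$ such that

$$
v_{\pi_{\boldsymbol y}(i)}(e,\boldsymbol y)=S_i(e_i,\boldsymbol y),\qquad\partial_sS_i\ne0 .
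$$

**Step 3. Independence of the lags.** We have $\pi_{\boldsymbol y}(i)=j$ exactly when row $j$ of the nonsingular matrix $J_ev(0,\boldsymbol y)$ is a multiple of $\mathbf 1_i$. For fixed $i$, these conditions split the connected set $\mathcal Y_0$ into finitely many disjoint relatively closed sets. Hence $\pi_{\boldsymbol y}=\pi$ does not depend on $\boldsymbol y$, and $S_i$ is jointly continuous.

With $j=\pi(i)$, varying only $e_i$ in (A.7) gives

$$
\bar\delta_j(S_i(s,\boldsymbol y))-\bar\delta_j(S_i(0,\boldsymbol y))=\bar\gamma_i(s).\tag{A.8}
$$

Differentiating in $s$ shows that $S_i(0,\boldsymbol y)$ is an isolated zero of $\bar\delta_j'$ for every $\boldsymbol y$. It is therefore locally constant in $\boldsymbol y$, and hence constant. If $\bar\gamma_i'(s)\ne0$, then $\bar\delta_j$ is injective near $S_i(s,\boldsymbol y)$, so (A.8) makes $S_i(s,\boldsymbol y)$ constant in $\boldsymbol y$ as well. Such $s$ are dense, and (3.4) follows.

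**Step 4. Recovery of the density ratios.** Let $i\in\mathcal D$ and $e=s\mathbf 1_i$, where $\bar\gamma_i'(s)\ne0$. The column space of $JF(e)$ is the line $\mathbb R\gamma_i'(s)$, which meets $V$ only at zero. By (A.6), this line contains every $\delta_j'(v_j(e,\boldsymbol y))$. For $j\in\mathcal C^*$, that vector also lies in $V$, so it vanishes.

Differentiating (A.6) in $e_i$ now gives $\gamma_i'(s)=\delta_{\pi(i)}'(S_i(s))S_i'(s)$. By continuity this holds for all $s$, which proves (3.5) for $u\in\mathcal U$. The objects $\pi$ and $S_i$ are determined by $\boldsymbol h$, and any $u$ can be included in $\mathcal U$. Part (i) follows.

**Step 5. A vector field along the level sets.** Let $i\in\mathcal C$, $n=|\mathcal C|$, and $k=m(\mathcal C)\le n-1$. For $x=(e_l)_{l\in\mathcal C}$, put $G(x)=\sum_{l\in\mathcal C}\gamma_l(x_l)\in V$. Let $G_1,\ldots,G_k$ be its coordinates in a basis of $V$. By Lemma A.1(iii), restriction to $\mathcal U$ is an isomorphism from $\sum_{l\in\mathcal C}W_l$ onto $V$. For each $u\in\mathcal U_0$, there is thus a linear function $\xi_u$ on $V$ with $\partial_s\ell_l(s,u)=\xi_u(\gamma_l'(s))$ for all $l\in\mathcal C$ and all $s$. Integrating gives

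$$
\sum_{l\in\mathcal C}\{\ell_l(x_l,u)-\ell_l(0,u)\}=\xi_u(G(x)).\tag{A.9}
$$

Take $e^\circ\in\Omega$, and let $x^\circ=(e_l^\circ)_{l\in\mathcal C}$. By Lemma A.1(i), $JG(x^\circ)$ has rank $k$ even without column $i$. If $k<n-1$, add smooth compactly supported functions $G_{k+1},\ldots,G_{n-1}$. Choose them so that the Jacobian of $(G_1,\ldots,G_{n-1})$ at $x^\circ$, without column $i$, is nonsingular.

Let $X$ be the vector of signed maximal minors of this $(n-1)\times n$ Jacobian, with $X=1$ if $n=1$. Then

$$
JG\,X=0,\qquad\operatorname{div}X=0,\qquad X_i(x^\circ)\ne0.\tag{A.10}
$$

The first identity is the expansion of a determinant with a repeated row. The second holds because the rows of the cofactor matrix of a Jacobian are divergence free.

**Step 6. Proof of part (ii).** Regard $X$ as a field on $\mathbb R^d$ with zero components in $\mathcal D$. Fix $\boldsymbol y^\circ\in\mathcal Y_0$. Let $\chi(e,\boldsymbol y)$ be smooth, with compact support in $\mathbb R^d\times\mathcal Y_0$ and $\chi(e^\circ,\boldsymbol y^\circ)=1$. Let $w(\cdot,\boldsymbol y)$ be the flow of $\chi(\cdot,\boldsymbol y)X$ over a short positive time, chosen so that $w_i(e^\circ,\boldsymbol y^\circ)\ne e_i^\circ$.

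This smooth diffeomorphism preserves $G$ and the coordinates in $\mathcal D$. By (A.9), it preserves $\sum_l\ell_l(e_l,u)$ for every $u$. We may therefore replace $g$ by $\boldsymbol h=w(g,\boldsymbol y)$ in the first term of (A.5), and obtain a regular maximizer.

Suppose that $w_j(e,\boldsymbol y)=S(e_i)$ for some $j$ and $S$. For some $\boldsymbol y$, the map $w(\cdot,\boldsymbol y)$ is the identity, so $j=i$ and $S$ is the identity. This contradicts $w_i(e^\circ,\boldsymbol y^\circ)\ne e_i^\circ$. If $d\ge2$, the contradiction arises already at the single lag $\boldsymbol y^\circ$, because $w$ is the identity when another coordinate is large.

**Step 7. Proof of part (iii).** We first arrange that $X$ has compact support in $\mathbb R^n$. If $k\le n-2$, this is already so, because $G_{n-1}$ has compact support.

Under the other hypothesis, $\Phi=(\xi_{u'}-\xi_{u''})\circ G$ has a strict local minimum at zero, by (A.9), and $\Phi(0)=0$. In particular, $k\ge1$. Choose a closed cube $Q$ centered at zero on which $\Phi>0$ except at zero, and let $3\alpha=\min_{\partial Q}\Phi>0$. Since $\Omega$ is dense, we may take $x^\circ\in Q$ with $\Phi(x^\circ)<\alpha$ in Step 5. Let $\chi$ be smooth, equal to one on $(-\infty,\alpha]$ and to zero on $[2\alpha,\infty)$. Replace $X$ by $\chi(\Phi)X$ on $Q$ and by zero elsewhere. The new field is smooth, and it satisfies (A.10) because $\nabla\Phi\cdot X=0$.

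In both cases $n\ge2$. Put $P_0(x)=\prod_{l\in\mathcal C}p_l(x_l\mid u^{(0)})$. Let $w$ be the flow of the compactly supported $C^1$ field $X/P_0$ over a short positive time, leaving the coordinates in $\mathcal D$ fixed. By Liouville's formula, $w$ preserves the distribution with density $P_0$. It also preserves $G$, so by (A.9) it preserves the conditional shock distribution for every $u$.

Thus $g^*=w\circ g$ defines a rival with $p_j^*=p_j$. The map $w$ changes coordinate $i$ at $x^\circ$ and is the identity when another coordinate in $\mathcal C$ is large. As in Step 6, none of its components is a function of $e_i$ alone. ∎

### A.3 Proof of Theorem 2

Take $\mathcal U=\{u^{(1)},\ldots,u^{(K)}\}$. Step 1 of Appendix A.2 uses neither Assumption 2 nor (R3), so (A.6) holds. Proposition A.1 applies to it at each lag. By the rank condition, no $\gamma_i'$ vanishes on an interval, so its zeros are isolated by (F2). Step 3 of Appendix A.2, with the bars removed, then gives (3.4) for all $i$.

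Conversely, suppose that the rank condition fails. Then $JF$ has constant rank less than $d$ on some nonempty open set. By the constant rank theorem, there is a $C^1$ chart in which $F$ does not depend on the last coordinate. Let $w(\cdot,\boldsymbol y)$ be a nontrivial flow along that coordinate, cut off smoothly to have compact support in the chart and in $\mathcal Y_0$. Then $F\circ w=F$.

If $\mathcal U_0=\mathcal U\cup\{u^{(0)}\}$, (A.5) shows that $\boldsymbol h=w(g,\boldsymbol y)$ gives a maximizer satisfying (R1) and (R2). If it had the form (3.4) for all $i$, then $w$ would not depend on $\boldsymbol y$ and would be the identity, which it is not. ∎

### A.4 Proof of Corollary 1

Under (2.2), $\ell_j$ differs from $\lambda_{j1}q_1+\lambda_{j2}q_2$ by a function of $s$ plus a function of $u$. These can be absorbed in $\eta$ and $\phi$. So the restricted class contains $r^\circ$, and its maximizers also maximize over (3.2). For the same reason, it contains the maximizer of Theorem 1(ii). Hence (i) fails if $i\in\mathcal C$.

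Let $i\in\mathcal D$, and drop the subscripts. Then $(a,b)\ne(0,0)$, since otherwise $\{i\}$ would be deficient.

**Step 1. The transformation fixes zero.** Take a regular maximizer in the restricted class, and define $a^*$ and $b^*$ from its natural parameters with index $\pi(i)$. Put $z=q_2(s)$ and $z^*=q_2(S(s))$. Since $q_1=q_2^2+2\sqrt\varepsilon\,q_2$, (3.5) becomes

$$
a^*(u)z^*+b^*(u)z^{*2}=a(u)z+b(u)z^2+\kappa(u)\tag{A.11}
$$

for some function $\kappa$. Fix $u$ with $(a(u),b(u))\ne(0,0)$, and write (A.11) as $P^*(S(s))=P(s)+\kappa(u)$. As $|P(s)|\to\infty$ in both directions, the monotone function $S$ maps $\mathbb R$ onto $\mathbb R$. It therefore maps the critical points of $P$ monotonically onto those of $P^*$. Both sets are finite, are symmetric about zero, and contain zero. Hence $S(0)=0$, and $\kappa\equiv0$.

As $s\to0$, we have $z^*/z\to c=S'(0)^2>0$. Dividing (A.11) by $z$ and taking this limit gives $a=ca^*$.

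**Step 2. Sufficiency.** Assume (ii). Suppose first that $b$ is not a multiple of $a$. Apply to (A.11), viewed as an identity between functions of $u$, a linear functional that vanishes at $a$ but not at $b$. It also vanishes at $a^*$, so $z^{*2}/z^2$ is constant. Hence $z^*=cz$.

Otherwise $a\ne0$ and $b=\beta a$ with $\beta<0$. By (A.11), $b^*$ is also a multiple of $a$. So $t=z^*/c$ satisfies

$$
t+\tilde\beta t^2=z+\beta z^2\tag{A.12}
$$

for some constant $\tilde\beta$. Both $t$ and $z$ range over $[0,\infty)$, and the right side has maximum $-1/(4\beta)$. This forces $\tilde\beta=\beta$, so $(t-z)(1+\beta(t+z))=0$. On each half-line, $t+z$ is strictly increasing in $|s|$, so the second factor vanishes at no more than two values of $s$. By continuity, $t=z$.

In both cases $q_2(S(s))=c\,q_2(s)$. Since $S$ is monotone, $S=\pm T_c$.

**Step 3. Necessity.** Suppose that $b=\beta a$ with $\beta\ge0$. Choose $\tilde\beta\ge0$ different from $\beta$, and let $t(z)\ge0$ solve (A.12). This function is analytic on $[0,\infty)$ and maps it onto itself, with $t'>0$ and $t'(0)=1$. Define the odd increasing function $S$ by $q_2(S(s))=t(q_2(s))$. Then $S(s)^2$ equals $s^2$ times a positive analytic function, and $S$ is an analytic diffeomorphism of $\mathbb R$.

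Take $h_i=S(g_i)$, $\lambda^*_{i1}=\tilde\beta a-\mu$, and $\lambda^*_{i2}=(1-2\sqrt\varepsilon\tilde\beta)a$, where $\mu$ is any constant. Leave the other components at their true values. Then $a^*=a$ and $b^*=\tilde\beta a$, so (A.11) holds, and suitable $\phi$ and $\eta$ give $r=r^\circ$. (If the true natural parameters are bounded, a large $\mu$ also makes $\lambda^*_{i1}$ negative.) Since $t(z)/z$ is not constant, $S$ is not of the form $\pm T_c$, and (i) fails. ∎

### A.5 Proof of Corollary 2

The rival gives a regular maximizer in the restricted class. Write $S=S_i$ and $j=\pi(i)$. By (3.3) and (3.4), $p_i(s\mid u)=p_j^*(S(s)\mid u)\,|S'(s)|$. For each $u$, therefore,

$$
\log|S'(s)|=\sum_{k=1}^2\{\lambda_{ik}(u)q_k(s)-\lambda^*_{jk}(u)q_k(S(s))\}+\text{constant}.\tag{A.13}
$$

By Step 1 of Appendix A.4, $S(0)=0$ and $P^*\circ S=P$. The functions $P$ and $P^*$ are semialgebraic and have finitely many critical points. So $S$ is semialgebraic on each interval free of critical points of $P$. On such an interval, $|S'|$ and the right side of (A.13) are semialgebraic too. If $|S'|$ were not constant there, the logarithm would be semialgebraic on a nondegenerate interval, which is false. By continuity, $S'$ is constant, and $S(s)=\alpha s$.

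Now choose $u$ with $\lambda_{i2}(u)\ne0$. The Taylor coefficients of $q_2$ of orders four and six are nonzero, so (A.13) gives $\lambda_{i2}(u)=\alpha^4\lambda^*_{j2}(u)=\alpha^6\lambda^*_{j2}(u)$. Hence $\alpha^2=1$. ∎

### A.6 Proof of Corollary 3

For part (i), choose $u^{(1)},\ldots,u^{(d)}$ so that the numbers $\sigma_k=\sigma(u^{(k)})$, $k=0,\ldots,d$, are distinct. Write $\log\varphi(s)=\sum_nc_ns^n$ near zero. By analyticity, infinitely many $c_n$ are nonzero. Suppose that $\sum_{k=1}^d\theta_k\,\partial_s\ell_i(s,u^{(k)})=0$ for all $s$, and put $\theta_0=-\sum_{k\ge1}\theta_k$. Comparing Taylor coefficients gives $\sum_{k=0}^d\theta_k\sigma_k^{-n}=0$ for infinitely many $n$. If some $\theta_k$ were nonzero, the nonzero term with the smallest $\sigma_k$ would dominate for large $n$. So all $\theta_k$ vanish, and $m(\{i\})\ge d$. No deficient group can then contain $i$.

For part (ii), let $\sigma^*(u)$ be the scale factor of rival shock $\pi(i)$, and normalize $\sigma(u^{(0)})=\sigma^*(u^{(0)})=1$. After changing the sign of that shock if necessary, $S=S_i$ is increasing. Let $\Psi$ and $\Psi^*$ be the two baseline distribution functions, which are strictly increasing. By (3.3) and (3.4), $\Psi^*(S(s)/\sigma^*(u))=\Psi(s/\sigma(u))$ for all $s$ and $u$. At the baseline this says $\Psi=\Psi^*\circ S$, so

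$$
S(\sigma(u)s)=\sigma^*(u)S(s).
$$

As $i\in\mathcal D$, some $u$ has $\sigma(u)\ne1$. Differentiating at zero gives $\sigma^*(u)=\sigma(u)$. Hence $S(0)=0$ and $S'(\sigma(u)s)=S'(s)$ for all $s$. Iterating the last identity toward zero gives $S'(s)=S'(0)$, so $S$ is linear. ∎
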